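\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\arrowp}{\overset{p}{\longrightarrow}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Correctness \\ for One-shot Empirical Privacy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

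\maketitle

\begin{abstract}
One-shot privacy estimation measures the privacy loss of an algorithm from a single run, by inserting random canary vectors and fitting a Gaussian to their cosines with the output. \citet{andrew2024} proved that for the Gaussian mechanism this estimate converges to the true $\varepsilon$ as the dimension grows. Because the cosines are dependent, their proof expands mixed fourth moments of the canaries, data and noise, and sorts the terms into cases. We prove the same theorem, under the same hypotheses, with no such expansion. The interference between canaries is removed by the triangle inequality before any variance is computed, and what remains is an independent sample once we condition on the noise. The proof uses only the mean and covariance of a random unit vector, so it also covers other canary distributions. It includes the continuity of $\varepsilon$, which the original argument uses without proof.
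\end{abstract}

\section{Introduction}
\label{sec:intro}

Models trained by federated learning are commonly protected with differential privacy (DP) \citep{dwork2006}. The server clips each client's update, sums the updates, and adds Gaussian noise \citep{mcmahan2018}. The resulting guarantee is described by parameters $\varepsilon$ and $\delta$, which limit how well an observer can tell whether a given client took part.

One can also measure $\varepsilon$ experimentally, but the classical way of doing so retrains the model many times \citep{jagielski2020}. \citet{andrew2024} proposed an estimator that needs one run. It adds $k$ random unit vectors, called \emph{canaries}, to the input, and reads off $\varepsilon$ from the sample mean and variance of their cosines with the output. Their main theorem (Theorem~3.3 of that paper) says that this estimator is consistent for the Gaussian mechanism in $\R^d$, provided that $k\to\infty$, $k=o(d)$, and the sum of the real data has norm $o(\sqrt d)$.

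The difficulty is that the output contains all the canaries, so the $k$ cosines are dependent. The original proof, which is the only one we know of, meets this difficulty by direct calculation:
\begin{itemize}[leftmargin=*]
\item \textbf{Correlations between inner products.} Five families of inner products among the data, canaries and noise are checked to be pairwise uncorrelated, so that variances can be computed term by term.
\item \textbf{A fourth-order expansion.} Concentration of the sample variance comes from a six-index sum of products of four inner products, with a case analysis of which expectations factor.
\item \textbf{The law of a random cosine.} An exceptional term in that sum is evaluated through a Gaussian limit theorem, which is in turn derived from the area of a spherical cap and asymptotics of the Gamma function.
\end{itemize}

In this paper we give a proof that needs none of these. The inner product of a canary with the output equals $1$, plus a projection of the noise, plus interference from the data and the other canaries. We make two observations about this sum. First, a perturbation changes the mean and the \emph{standard deviation} of a sample by at most its own root mean square. One second moment therefore disposes of the interference, whatever its dependence structure. Second, the projections of the noise are independent given the noise, and each is standard normal given its canary. Chebyshev's inequality then controls their sample mean and variance.

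The argument is self-contained. Its probabilistic tools are Markov's inequality, the weak law of large numbers and the continuous mapping theorem. It applies unchanged to canaries with random sign entries and to random signed coordinate vectors. As a supplement, we use the same decomposition to show that the cosines are jointly close to independent Gaussians.

\section{Background and related work}
\label{sec:related}

\paragraph{Differential privacy.}
Let $P$ and $Q$ be the output distributions of an algorithm on two adjacent datasets. The $(\varepsilon,\delta)$-DP condition asks that $P(R)\le e^\varepsilon Q(R)+\delta$ and $Q(R)\le e^\varepsilon P(R)+\delta$ for every measurable set $R$. Choosing the worst $R$ in each inequality gives the following description of the best $\varepsilon$.

\begin{definition}\label{def:eps}
\textbf{Privacy parameter of a pair.} For distributions $P,Q$ on $\R$ with densities $p,q$, and for $t\ge0$ and $\delta\in[0,1]$, let
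\begin{align*}
H_{P,Q}(t)&=\max\Bigl\{\int (p-e^tq)_+,\ \int (q-e^tp)_+\Bigr\},\\
\varepsilon(P\,\|\,Q;\delta)&=\inf\{t\ge 0: H_{P,Q}(t)\le\delta\}\in[0,\infty].
\end{align*}
\end{definition}

This is the quantity computed in Appendix~A of \citet{andrew2024}. By a change of variables, it is unaffected when $P$ and $Q$ are rescaled by the same factor. The Gaussian mechanism with sensitivity $1$ and noise scale $\sigma$ has privacy parameter $\varepsilon(\N(0,\sigma^2)\,\|\,\N(1,\sigma^2);\delta)$ \citep{balle2018}.

\paragraph{Privacy auditing with many canaries.}
Several works confront the dependence between canaries that share a run. \citet{steinke2023} include canaries at random and convert membership guesses into a lower bound on $\varepsilon$. \citet{pillutla2023} build confidence intervals that adapt to the correlations between exchangeable canaries. \citet{agrawal2026} justify a Gaussian model for canary scores by a central limit theorem over training steps. Closest to our setting, \citet[Section~8]{koskela2024} analyze the scores of random spherical canaries in high dimension, and show that a histogram estimator built on them is asymptotically correct. They also use the stability of the integrals in Definition~\ref{def:eps} under small changes in total variation, as we do in Appendix~\ref{sec:continuity}. These results concern estimators other than the one studied here.

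\paragraph{Random projections.}
The ingredients of our proof are classical, and our contribution is to combine them so that the expansion becomes unnecessary. Splitting an inner product into signal, noise and interference is the usual analysis of the matched filter in multiuser communication \citep{verdu1998}. Inner-product scores are likewise standard in tracing attacks \citep{dwork2015}. That nearly orthogonal vectors look like a Gaussian sample when projected on a random direction is the phenomenon studied by \citet{diaconis1984}. We need only an easy instance of it, which we prove directly. The Gram--Schmidt coupling in Section~\ref{sec:joint} is a familiar device for random orthogonal matrices; see \citet{jiang2006}.

From \citet{andrew2024} we keep the plan of finding the limits of the two fitted parameters and then passing to $\varepsilon$. Table~\ref{tab:compare} compares how the two proofs carry it out.\footnote{A complete version of the original calculation needs some further terms. In the notation of Section~\ref{sec:gauss}, it treats $\langle c_i,\rho\rangle$ and $\langle c_j,\rho\rangle$ as uncorrelated for $i\ne j$, although they share the summand $\langle c_i,c_j\rangle$ and have covariance $1/d$. Its list of fourth-order expectations that do not factor also omits some, such as $\E\langle c_i,Z\rangle^4=3$. These terms do not affect the limit.}

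\begin{table}[t]
\centering
{\small
\begin{tabular}{lll}
\toprule
 & \citet{andrew2024} & this paper\\
\midrule
facts about a canary & mean, covariance, density, Gaussian limit & mean, covariance\\
norm of the output & expansion of $\Var\|\rho\|^2$ & triangle inequality\\
interference & mixed moments up to order four & one second moment\\
sample variance & six-index sum with cases & average of independent terms\\
continuity of $\varepsilon$ & used implicitly & proved\\
\bottomrule
\end{tabular}}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\section{Correctness of one-shot estimation for the Gaussian mechanism}
\label{sec:gauss}

The Gaussian mechanism releases the sum of its input vectors plus $\sigma Z$, where $Z\sim\N(0,I_d)$. Algorithm~\ref{alg:main} recalls the estimator, which runs this mechanism once on the data together with the canaries. For $v\in\R^k$ we write
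\[
\mean(v)=\frac1k\sum_{i}v_i,\qquad
\rms(v)=\Bigl(\frac1k\sum_i v_i^2\Bigr)^{1/2},\qquad
\std(v)=\rms\bigl(v-\mean(v)\mathbf 1\bigr).
\]

\begin{algorithm}[h]
\caption{The one-shot estimator of \citet{andrew2024}.}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} data $x_1,\dots,x_m\in\R^d$ with sum $X$, number of canaries $k$, noise scale $\sigma$, target $\delta$
\State Draw $c_1,\dots,c_k$ uniformly from the unit sphere $\mathbb S^{d-1}$ and $Z\sim\N(0,I_d)$, all independently
\State $\rho\gets X+\sum_i c_i+\sigma Z$
\State $g_i\gets\langle c_i,\rho\rangle/\|\rho\|$ for $i=1,\dots,k$
\State $\hat\mu\gets\mean(g)$, \ $\hat\sigma\gets\std(g)$
\State $\hat\varepsilon\gets\varepsilon(\N(0,1/d)\,\|\,\N(\hat\mu,\hat\sigma^2);\delta)$
\end{algorithmic}
\end{algorithm}

All the cosines have the same denominator, so we study their numerators. Let $Y=X+\sum_j c_j$ be the output before noise is added. Since $\|c_i\|=1$,
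\begin{equation}\label{eq:split}
s_i:=\langle c_i,\rho\rangle=1+\sigma\xi_i+r_i,
\qquad\text{where}\quad
\xi_i=\langle c_i,Z\rangle,\quad r_i=\langle c_i,Y-c_i\rangle .
\end{equation}
Our first proposition says that the interference $r$ is small, and that $\xi$ has nearly the first two moments of a standard normal sample. (Proofs are given in Appendices~\ref{sec:continuity} and~\ref{sec:proofs}.)

\begin{restatable}{proposition}{propbounds}\label{prop:bounds}
Let $\eta=(\|X\|^2+k)/d$. For every $d$, $k$ and $X$,
\[
\E\bigl[\rms(r)^2\bigr]\le\eta,\qquad
\E\bigl[\mean(\xi)^2\bigr]=\frac1k,\qquad
\E\Bigl[\Bigl(\rms(\xi)^2-\frac{\|Z\|^2}{d}\Bigr)^2\Bigr]\le\frac3k .
\]
\end{restatable}

The $r_i$ depend on each other and on the $\xi_i$, but we never need to know how. Deleting $r$ from \eqref{eq:split} moves $\mean(s)$ and $\std(s)$ by at most $\rms(r)$, on every outcome of the experiment. This is the step that replaces the fourth-order expansion.

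To pass from the fitted parameters to $\hat\varepsilon$ we need one deterministic fact.

\begin{restatable}{proposition}{propcont}\label{prop:cont}
Fix $\delta\in[0,1]$ and $\mu_0\neq0$. The function $(\mu,\tau)\mapsto\varepsilon(\N(0,1)\,\|\,\N(\mu,\tau^2);\delta)$, with values in $[0,\infty]$, is continuous at $(\mu_0,1)$.
\end{restatable}

Together these give Theorem~3.3 of \citet{andrew2024}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix $\sigma>0$ and $\delta\in[0,1]$. For each $d$, run Algorithm~\ref{alg:main} with $k=k(d)$ canaries on any number of data vectors, whose sum is $X=X_d$. Suppose that $\|X\|=o(\sqrt d)$, $k=o(d)$ and $k\to\infty$ as $d\to\infty$. Then
\[
\hat\varepsilon\arrowp\varepsilon\bigl(\N(0,\sigma^2)\,\|\,\N(1,\sigma^2);\delta\bigr).
\]
\end{restatable}

\section{Joint Gaussianity of the cosines}
\label{sec:joint}

\citet{andrew2024} expected the joint law of the cosines to approach an isotropic Gaussian, but did not prove it. Although Theorem~\ref{thm:main} does not rely on such a statement, one follows quickly from \eqref{eq:split}. If the canaries were orthonormal, the $\xi_i$ would be exactly independent standard normals. Making them orthonormal moves each canary by only $O(\sqrt{k/d})$ in root mean square.

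\begin{restatable}{proposition}{propjoint}\label{prop:joint}
Under the hypotheses of Theorem~\ref{thm:main}, for each large $d$ there are independent standard normal variables $\zeta_1,\dots,\zeta_k$ such that the errors
\[
\Delta_i=\sqrt d\,g_i-(1/\sigma+\zeta_i)
\]
satisfy $\rms(\Delta)\arrowp0$, and $\Delta_i\arrowp0$ for each fixed $i$. In particular, for each fixed $\ell$, the vector $\sqrt d\,(g_1,\dots,g_\ell)$ converges in distribution to $\N(\sigma^{-1}\mathbf 1,I_\ell)$.
\end{restatable}

In this sense one run with $k$ canaries imitates $k$ independent runs of the scalar Gaussian mechanism, throughout the range $k=o(d)$. The nearest precedent is the analysis of inner-product scores by \citet{koskela2024}. We make no claim about the total variation distance of the full vector of cosines from a Gaussian.

\section{Conclusion}

The consistency of one-shot privacy estimation for the Gaussian mechanism follows from the identity \eqref{eq:split} and three one-line moment bounds. Each hypothesis has a visible role. The conditions $\|X\|=o(\sqrt d)$ and $k=o(d)$ make the noiseless output negligible beside the noise, and the condition $k\to\infty$ lets the projections of the noise average out. Like the original theorem, our result concerns a single application of the mechanism. Over several rounds of training the real updates can depend on earlier canaries, and the bound on the interference would need a further argument.

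\appendix

\section{Continuity of \texorpdfstring{$\varepsilon$}{epsilon} for a pair of Gaussians}
\label{sec:continuity}

\propcont*

\begin{proof}
Let $(\mu_n,\tau_n)\to(\mu_0,1)$ and put $\tau_0=1$. For $n\ge0$, let $q_n$ be the density of $\N(\mu_n,\tau_n^2)$, and let $H_n$ and $\varepsilon_n$ be the quantities of Definition~\ref{def:eps} comparing it with the standard normal density $p$. Since $q_n\to q_0$ pointwise, dominated convergence gives, as in \citet{scheffe1947},
\[
|H_n(t)-H_0(t)|\le e^t\int|q_n-q_0|=2e^t\int(q_0-q_n)_+\longrightarrow0\qquad\text{for each }t\ge0 .
\]
Every $H_n$ is nonincreasing, and $H_0$ is strictly decreasing. Indeed, $q_0(x)/p(x)=e^{\mu_0x-\mu_0^2/2}$ takes all positive values, so each integrand in $H_0(t)$ is positive on a half-line, where it strictly decreases when $t$ increases.

If $t>\varepsilon_0$, then $H_0(t)<\delta$, so for large $n$ we have $H_n(t)<\delta$ and $\varepsilon_n\le t$. If $0\le t<\varepsilon_0$, then $H_0(t)>\delta$, so for large $n$ we have $H_n(t)>\delta$ and $\varepsilon_n\ge t$. Hence $\varepsilon_n\to\varepsilon_0$.
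\end{proof}

\section{Proofs of the remaining results}
\label{sec:proofs}

\paragraph{Preliminaries.}
The law of a uniform unit vector $c$ is invariant under permuting coordinates and under changing the sign of any one coordinate. Thus $\E c=0$, and $\E[cc^\top]$ is a multiple of the identity. Its trace is $1$, so
\begin{equation}\label{eq:iso}
\E\langle c,v\rangle=0\quad\text{and}\quad\E\langle c,v\rangle^2=\|v\|^2/d\qquad\text{for every fixed }v\in\R^d .
\end{equation}
On $\R^k$, the function $\mean$ is linear, $\std$ is a seminorm (a norm composed with a linear map), and $\mean(v)^2+\std(v)^2=\rms(v)^2$. Therefore
\begin{equation}\label{eq:lip}
|\mean(v+w)-\mean(v)|\le\rms(w)\quad\text{and}\quad|\std(v+w)-\std(v)|\le\rms(w).
\end{equation}

\propbounds*

\begin{proof}
The canaries are independent centered unit vectors, and $Y-c_i=X+\sum_{j\ne i}c_j$ is independent of $c_i$. By \eqref{eq:iso},
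\begin{equation}\label{eq:r}
\E r_i^2=\frac{\E\|Y-c_i\|^2}{d}=\frac{\|X\|^2+k-1}{d}\le\eta .
\end{equation}
Averaging over $i$ gives the first claim.

Given $c_i$, the variable $\xi_i=\langle c_i,Z\rangle$ is standard normal, so $\E\xi_i^2=1$ and $\E\xi_i^4=3$. Given $Z$ instead, the $\xi_i$ are i.i.d., and by \eqref{eq:iso} they have mean $0$ and second moment $\|Z\|^2/d$. The formula for the variance of an i.i.d.\ average, applied conditionally on $Z$, gives
\begin{align*}
\E\Bigl[\Bigl(\frac1k\sum_i\xi_i\Bigr)^2\Bigr]&=\frac{\E\Var(\xi_1\mid Z)}{k}=\frac{\E\xi_1^2}{k}=\frac1k,\\
\E\Bigl[\Bigl(\frac1k\sum_i\xi_i^2-\frac{\|Z\|^2}{d}\Bigr)^2\Bigr]&=\frac{\E\Var(\xi_1^2\mid Z)}{k}\le\frac{\E\xi_1^4}{k}=\frac3k .\qedhere
\end{align*}
\end{proof}

\thmmain*

\begin{proof}
The hypotheses say that $\eta\to0$ and $k\to\infty$. The law of large numbers gives $\|Z\|^2/d\arrowp1$. By Proposition~\ref{prop:bounds} and Markov's inequality,
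\[
\rms(r)\arrowp0,\qquad\mean(\xi)\arrowp0,\qquad\std(\xi)^2=\rms(\xi)^2-\mean(\xi)^2\arrowp1 .
\]
By \eqref{eq:split} and \eqref{eq:lip}, $\mean(s)$ and $\std(s)$ lie within $\rms(r)$ of $1+\sigma\mean(\xi)$ and $\sigma\std(\xi)$, respectively. So $\mean(s)\arrowp1$ and $\std(s)\arrowp\sigma$.

Next, $\|\rho\|$ lies within $\|Y\|$ of $\sigma\|Z\|$, and $\E\|Y\|^2/d=\eta\to0$. So $\|\rho\|/\sqrt d\arrowp\sigma$. Since $g=s/\|\rho\|$,
\[
\bigl(\sqrt d\,\hat\mu,\ \sqrt d\,\hat\sigma\bigr)=\frac{\sqrt d}{\|\rho\|}\bigl(\mean(s),\ \std(s)\bigr)\arrowp(1/\sigma,\ 1).
\]
In particular $\hat\sigma>0$ with probability tending to one. Rescaling both distributions by $\sqrt d$ and applying Proposition~\ref{prop:cont},
\[
\hat\varepsilon=\varepsilon\bigl(\N(0,1)\,\|\,\N(\sqrt d\,\hat\mu,\,d\hat\sigma^2);\delta\bigr)
\arrowp\varepsilon\bigl(\N(0,1)\,\|\,\N(1/\sigma,1);\delta\bigr).
\]
Rescaling by $\sigma$ shows that the limit equals $\varepsilon(\N(0,\sigma^2)\,\|\,\N(1,\sigma^2);\delta)$.
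\end{proof}

This completes the proof of the main theorem. It remains to prove the supplement from Section~\ref{sec:joint}.

\propjoint*

\begin{proof}
For large $d$ we have $k\le d$, so the canaries are almost surely linearly independent. Let $u_1,\dots,u_k$ be their Gram--Schmidt orthonormalization, and set $\zeta_i=\langle u_i,Z\rangle$. The $\zeta_i$ are independent standard normals given the canaries, and hence also unconditionally. With $a_i=\langle c_i,u_i\rangle\in[0,1]$,
\[
\|c_i-u_i\|^2=2(1-a_i)\le2(1-a_i^2)=2\sum_{j<i}\langle c_i,u_j\rangle^2 .
\]
For $j<i$ the unit vector $u_j$ is independent of $c_i$, so \eqref{eq:iso} gives $\E(\xi_i-\zeta_i)^2=\E\|c_i-u_i\|^2\le2k/d\le2\eta$.

Put $w_i=\sigma(\xi_i-\zeta_i)+r_i$ and $\lambda=\sqrt d/\|\rho\|$. By \eqref{eq:split},
\[
\Delta_i=(\lambda-1/\sigma)(1+\sigma\zeta_i)+\lambda w_i .
\]
We showed above that $\lambda\arrowp1/\sigma$. For every $i$ we have $\E(1+\sigma\zeta_i)^2=1+\sigma^2$ and, using \eqref{eq:r}, $\E w_i^2\le(4\sigma^2+2)\eta\to0$. By Markov's inequality, $1+\sigma\zeta_i$ and $\rms(\mathbf 1+\sigma\zeta)$ are bounded in probability, while $w_i$ and $\rms(w)$ tend to zero in probability. The triangle inequality now gives $\Delta_i\arrowp0$ and $\rms(\Delta)\arrowp0$.
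\end{proof}

\paragraph{Note on the canary distribution.}
The proofs of Proposition~\ref{prop:bounds} and Theorem~\ref{thm:main} use only that the canaries are i.i.d.\ unit vectors, independent of $Z$, that satisfy \eqref{eq:iso}. The theorem therefore holds for every such distribution. Examples are the uniform distribution on $\{\pm1/\sqrt d\}^d$ and the uniform distribution on the $2d$ signed coordinate vectors.

\end{document}
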